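\documentclass[12pt]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\begin{frontmatter}

\title{Block Triangular Forms for Multi-Input Control-Affine Systems: Necessary and Sufficient Conditions at Regular and Singular Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize local static feedback equivalence of a control-affine system, with any number of inputs, to a family of generically flat block triangular forms. Each block either is independent of the velocities or is coupled, nondegenerately and nonholonomically, to the velocity of one state. The family contains the two-input form of Silveira, Pereira da Silva and Rouchon, multi-chained forms with drift and chains of arbitrary lengths, and mixtures of chained and integrator blocks. The conditions concern one canonical sequence of distributions and allow the brackets to drop rank. For two inputs, a Goursat control distribution and a compatible drift, we find exactly the states and controls at which there is a flat output depending only on the state. In contrast with the driftless case, every Goursat singularity is flat for a suitable drift.
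\end{abstract}
\end{frontmatter}

\section{Introduction}

We study smooth control-affine systems
\begin{equation}\label{cs}
 \dot x=f(x)+\sum_{j=1}^m g_j(x)u_j,\qquad x\in U\subset\mathbb R^n,
\end{equation}
with $U$ open, $m<n$ and $g_1,\dots,g_m$ pointwise independent. Two systems are \emph{equivalent} around $p\in U$ if they are related by a local change of coordinates and an invertible feedback $u=\alpha(x)+\beta(x)v$. For $m=2$, Silveira, Pereira da Silva and Rouchon \cite{SPR} determined when \eqref{cs} is equivalent to
\begin{equation}\label{ecf}
\begin{split}
 \dot z_i&=\phi_i(z_1,\dots,z_{i+1},z_n)+z_{i+1}v_1,\qquad 1\le i\le n-2,\\
 \dot z_{n-1}&=v_2,\qquad \dot z_n=v_1 .
\end{split}
\end{equation}
They require both the derived flag and the Lie flag of $\Span\{g_1,g_2\}$ to have dimensions $2,3,\dots,n$ near $p$, and the drift to be compatible with these flags (Theorem~\ref{old}).

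This paper solves the equivalence problem for a larger family. Split the state into blocks $z=(z^0,\dots,z^r)$ and write $\bar z^i=(z^0,\dots,z^i)$. Start with the list of coordinates $a^0=z^0$. For $i=1,\dots,r$, either single out one entry $\tau_i$ of $a^{i-1}$, called the \emph{pivot}, or single out none. Let $\eta^i$ be the nonempty list of the remaining entries, and put $a^i=(\tau_i,z^i)$. The triangular form is
\begin{equation}\label{T}
\begin{split}
 \dot\eta^i&=\phi^i(\bar z^i)+\psi^i(\bar z^i)\,\dot\tau_i,\qquad 1\le i\le r,\\
 \dot a^r&=v.
\end{split}
\end{equation}
We call the $i$th equation \emph{level} $i$. At a level without pivot, $\psi^i=0$ and everything involving $\tau_i$ is omitted. Substituting backwards from level $r$ to level $1$ turns \eqref{T} into a system of the form \eqref{cs}. Set
\[
 P_i=\partial\phi^i/\partial z^i,\qquad Q_i=\partial\psi^i/\partial z^i,\qquad M_i(s)=P_i+sQ_i .
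\]
A \emph{maximal minor} of $M_i(s)$ is one of order $\dim\eta^i$. A property holds \emph{generically} if it holds on an open dense subset of a neighborhood of $p$. We consider three types of level.
\begin{description}
\item[Type I.] There is no pivot, and $P_i$ is generically surjective.
\item[Type II.] There is a pivot, and generically $\rank Q_i\ge2$ and $M_i(s)$ is surjective for some $s\in\mathbb R$.
\item[Type III.] There is a pivot, $\psi^i$ depends on the block $z^i$ only through its first coordinate $z^i_1$, and generically some maximal minor of $M_i(s)$ is a nonconstant polynomial in $s$.
\end{description}
A level is \emph{chained} if $\psi^i$ consists of the first $\dim\eta^i$ coordinates of $z^i$. It is then of type II or III, whatever $\phi^i$ is. The form \eqref{ecf} has $z^0=(z_n,z_1)$, $z^i=z_{i+1}$, and chained levels that all have the pivot $z_n$. Our main result, Theorem~\ref{main}, gives necessary and sufficient conditions for equivalence to a form \eqref{T} whose levels are of types I--III. Testing them requires no integration.

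There are three reasons for this choice of form. The first is that it goes beyond the known multi-input generalizations. Li, Nicolau and Respondek \cite{LNR} extended \eqref{ecf} to several chains of equal length. Gst\"ottner, Kolar and Sch\"oberl \cite{GKS1}, for two inputs, and Hartl, Gst\"ottner and Sch\"oberl \cite[Theorem~2]{HGS2}, for more, attached arbitrary integrator chains at the top and integrator chains of equal length at the inputs. All these forms are instances of \eqref{T} with levels of types I--III, and so is the Brunovsk\'y form \cite{JR}. Here the blocks may have different sizes, the types may occur in any order, and one level may mix chained rows with integrators. In particular, Corollary~\ref{chained} treats chains of arbitrary lengths with drift. For the driftless case see Vassiliou \cite{Vas}.

The second reason is that \eqref{T} is valid at singular points, which the chained-type results above exclude. The pivot may change from one level to the next, and $Q_i$ may drop rank. For two inputs, this removes the hypothesis on the Lie flag from the theorem of \cite{SPR}. It also replaces constancy of the dimensions of the derived flag by a smooth extension property (Corollary~\ref{two}). The idea of changing the pivot comes from the driftless normal forms of Kumpera and Ruiz \cite{KR}; see also \cite{MZ,PR}. Triangular forms with singular distributions were studied for one input in \cite{CN}.

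The third reason is flatness. The form is flat wherever the matrices $M_i(\dot\tau_i)$ are surjective, and a flat output can be read off its coordinates (Theorem~\ref{flat}). Li and Respondek \cite{LR} proved that a driftless system whose two controls span a Goursat distribution has no flat output depending only on the state at a singular point. We show that a compatible drift can remove this obstruction (Corollary~\ref{remove}), and we decide exactly when it does (Theorem~\ref{sharp}). The regular case of Theorem~\ref{sharp} is contained in \cite[Theorem~3]{LNR}.

Not every flat triangular form is covered. Types I--III exclude a level with a pivot whose matrix $Q_i$ vanishes on an open set. For this reason Theorem~\ref{main} does not contain the characterizations in \cite{GKS2} and \cite[Theorem~3]{HGS2}, where one input chain is shorter than the others. Nor does it characterize the general triangular form of \cite{GKS3,HGS1}, for which those papers assume that a flat output is given.

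Section~\ref{prelim} defines the distributions used in the conditions, and Section~\ref{known} recalls earlier results. Section~\ref{mainsec} proves the equivalence theorem and two corollaries. Section~\ref{flatsec} deals with flatness and gives two examples.

\section{Mathematical Preliminaries}\label{prelim}

We work near $p$ and shrink $U$ when necessary. A \emph{distribution} is a smooth subbundle of $TU$, identified with its module of sections. An expression such as $D+[D,D]$ defines a subspace at each point, possibly of varying dimension. A field of subspaces $S$ \emph{extends} if it coincides generically with a distribution. That distribution is unique and is denoted by $\overline S$. We often use the fact that a smooth vector field which belongs generically to a distribution belongs to it everywhere.

Put $F_0=G_0=\Span\{g_1,\dots,g_m\}$. The Lie flag and the derived flag are given by $F_{k+1}=F_k+[F_0,F_k]$ and $G_{k+1}=G_k+[G_k,G_k]$. If $m=2$ and $\dim G_k=k+2$ near $p$ for $0\le k\le n-2$, then $G_0$ is a \emph{Goursat distribution}. In that case $p$ is \emph{singular} if $F_{n-2}(p)\ne T_pU$.

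For a distribution $D$, the Lie bracket induces a skew bilinear map
\[
 \mathcal L_q:D(q)\times D(q)\to T_qU/D(q).
\]
Its kernel is the Cauchy characteristic space $\Ch(D)(q)$. Following Bryant \cite{Bry} and Pasillas-L\'epine and Respondek \cite{PR}, let $B(D)(q)$ be the sum of the kernels of the nonzero forms $\lambda\circ\mathcal L_q$, where $\lambda\in(T_qU/D(q))^*$. If $\mathcal L_q=0$, put $B(D)(q)=D(q)$. In all cases $\Ch(D)\subset B(D)$.

As long as the extensions exist, define
\begin{equation}\label{seq}
 D_0=G_0,\qquad B_k=\overline{B(D_k)},\qquad
 D_{k+1}=\overline{D_k+[D_k,D_k]+[f,B_k]},
\end{equation}
together with the modules
\[
 K_k=\{X\in D_k:\ [X,f]\in D_{k+1},\ [X,D_{k+1}]\subset D_{k+1}\}.
\]
These objects are feedback invariant. Since $D_k\subset D_{k+1}$, the conditions that define $K_k$ are linear equations on the values $X(q)$. We write $K_k(p)=\{X(p):X\in K_k\}$. The sequence \eqref{seq} refines the one in \cite{GKS3}, which uses $[f,D_k]$ when $D_k$ is involutive and $[D_k,D_k]$ otherwise.

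A \emph{jet} of \eqref{cs} is a sequence $(x,u,\dot u,\dots)$. An $m$-tuple $h(x)$ is a \emph{flat output} at a jet if the map $(x,u,\dot u,\dots)\mapsto(h,\dot h,\dots)$ is a local diffeomorphism there, each component of its inverse depending on finitely many variables \cite{FLMR}. The system is then \emph{$x$-flat} at that jet. The property is open, and it implies that the $dh_j^{(l)}$ form a basis of the covectors. We put $f_u=f+\sum u_jg_j$.

\section{Known Results}\label{known}

The theorem that we generalize is stated here in the vector field language of \cite{LNR}.

\begin{theorem}\cite{SPR}\label{old}
Let $m=2$. System \eqref{cs} is equivalent to \eqref{ecf} around $p$ if and only if, near $p$,
\begin{enumerate}[1)]
\item $\dim F_k=\dim G_k=k+2$ for $0\le k\le n-2$;
\item $[f,\Ch(G_k)]\subset G_k$ for $1\le k\le n-3$.
\end{enumerate}
\end{theorem}

We shall use the next two lemmas. The first is due to Cartan; see \cite[Lemma~1]{LNR}.

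\begin{lemma}\label{cartan}
If $G_0$ is a Goursat distribution and $0\le k\le n-4$, then $\Ch(G_{k+1})$ is an involutive subdistribution of corank one in $G_k$.
\end{lemma}

The second is the linear algebra behind the test in \cite{Bry,PR}. We include its proof.

\begin{lemma}\label{bryant}
Let $D$ be a distribution.
\begin{enumerate}[(a)]
\item Suppose $D=E\oplus\Span\{g\}$ with $E$ involutive. Define $\ell:E(q)\to T_qU/D(q)$ by $\ell X=[X,g]$. Then $B(D)(q)$ equals $D(q)$, $\ker\ell$ or $E(q)$ according as $\rank\ell$ is $0$, $1$ or at least $2$.
\item If $B(D)(q)$ has codimension two in $D(q)$, then it equals $\Ch(D)(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $X,Y\in E(q)$ and $b,c\in\mathbb R$,
\begin{equation}\label{levi}
 \mathcal L_q(X+bg,Y+cg)=c\,\ell X-b\,\ell Y .
\end{equation}
Hence a nonzero form $\lambda\circ\mathcal L_q$ has as its kernel the hyperplane $\ker(\lambda\circ\ell)$ of $E(q)$. There is one such hyperplane if $\rank\ell=1$, and there are at least two if $\rank\ell\ge2$.

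(b) The kernel of a nonzero skew form has codimension at least two. So every nonzero form $\lambda\circ\mathcal L_q$ has kernel exactly $B(D)(q)$.
\end{proof}

\section{Main Result}\label{mainsec}

We begin with two lemmas on \eqref{T} that make no assumption on the types. A \emph{ladder} for \eqref{cs} consists of distributions
\[
 G_0=H_0\subsetneq H_1\subsetneq\dots\subsetneq H_r=TU,\qquad E_0\subset\dots\subset E_{r-1},
\]
such that each $E_k$ is involutive, has corank at most one in $H_k$, and satisfies
\begin{equation}\label{lad}
 [E_k,V]\subset H_{k+1}\qquad\text{for all }V\in f+H_{k+1}.
\end{equation}
Condition \eqref{lad} says that $[E_k,f]\subset H_{k+1}$ and $[E_k,H_{k+1}]\subset H_{k+1}$. To a form \eqref{T} we attach the one-forms $\theta^i=d\eta^i-\psi^id\tau_i$ and the distributions
\begin{equation}\label{HE}
 H_{r-i}=\{\theta^1,\dots,\theta^i\}^\perp,\qquad
 E_{r-i}=\Span\{\partial/\partial z^j:\ j\ge i\}.
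\end{equation}
Thus $f+H_{r-i}$ is the set of velocities that satisfy levels $1,\dots,i$.

\begin{lemma}\label{ladder}
The distributions \eqref{HE} form a ladder. Conversely, suppose that \eqref{cs} has a ladder, and take any coordinates in which the $E_k$ are as in \eqref{HE}, empty blocks being allowed. Then a feedback puts \eqref{cs} in a form \eqref{T} with this ladder. Level $i$ has a pivot exactly when $E_{r-i}\ne H_{r-i}$, and the pivot may be any entry of $a^{i-1}$ whose differential is nonzero on $H_{r-i}(p)$.
\end{lemma}
\begin{proof}
We make two observations. By induction on $i$, both $(\theta^1,\dots,\theta^{i-1},da^{i-1})$ and $(\theta^1,\dots,\theta^i,d\tau_i)$ are bases of $\Span\{d\bar z^{i-1}\}=E_{r-i}^\perp$. Next, let $X\in E_{r-i}$ and let $V$ be a vector field that satisfies level $i$, so that $L_V\eta^i=\phi^i+\psi^iL_V\tau_i$. Since $X$ annihilates $\eta^i$ and $\tau_i$,
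\begin{equation}\label{key}
\begin{split}
 \theta^i([X,V])&=L_XL_V\eta^i-\psi^iL_XL_V\tau_i\\
 &=L_X\phi^i+(L_V\tau_i)\,L_X\psi^i .
\end{split}
\end{equation}
This identity remains true if $\phi^i$ and $\psi^i$ depend on all of $z$.

For a form \eqref{T}, the first observation shows that $E_k$ has corank at most one in $H_k$. If $X\in E_{r-i}$, $V\in f+H_{r-i+1}$ and $j<i$, then $X$ annihilates $\phi^j$ and $\psi^j$. So $\theta^j([X,V])=0$ by \eqref{key}, which proves \eqref{lad}.

Conversely, we show by induction on $i$ that $f+H_{r-i}$ is defined by levels $1,\dots,i$ of a form \eqref{T}. The case $i=0$ is trivial. Assume the claim for $i-1$ and put $k=r-i$. By the first observation, $da^{i-1}$ gives affine coordinates on the fibres of $(f+H_{k+1})/E_k$. In each fibre, $(f+H_k)/E_k$ is a point if $E_k=H_k$ and a line otherwise. The line can be parametrized by $\dot\tau_i$, for any entry $\tau_i$ as in the statement. Hence $f+H_k$ is cut out of $f+H_{k+1}$ by an equation $\dot\eta^i=\phi^i+\psi^i\dot\tau_i$ with smooth coefficients.

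If $i<r$, take $X\in E_{k-1}$. By \eqref{lad}, the left side of \eqref{key} vanishes for every $V\in f+H_k$. Since $L_V\tau_i$ is arbitrary, $L_X\phi^i=L_X\psi^i=0$. So $\phi^i$ and $\psi^i$ depend only on $\bar z^i$, and the induction is complete. Finally, $da^r$ is a coframe of $H_0$, so $v=\dot a^r$ is an invertible feedback.
\end{proof}

\begin{lemma}\label{dict}
Consider \eqref{T} and put $k=r-i$. Identify $H_{k+1}/H_k$ with $\mathbb R^{\dim\eta^i}$ by means of $\theta^i$, and write $X^i$ for the $z^i$-component of $X\in E_k$.
\begin{enumerate}[(a)]
\item For $V\in f+H_k$, the class of $[X,V]$ is $M_i(L_V\tau_i)X^i$. Moreover $H_k+[H_k,H_k]$ lies in $H_{k+1}$ and corresponds to the image of $Q_i$.
\item At each point, $B(H_k)$ equals $H_k$, $\{X\in E_k:Q_iX^i=0\}$ or $E_k$ according as $\rank Q_i$ is $0$, $1$ or at least $2$.
\item Suppose that $\psi^i$ depends on $z^i$ only through $z^i_1$. Let $E_k'$ be spanned by the coordinate fields of $E_k$ other than $\partial/\partial z^i_1$. At a point where $Q_i\ne0$, some maximal minor of $M_i(s)$ is nonconstant if and only if $H_{k+1}=H_k+[H_k,H_k]+[f,E'_k]$.
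\end{enumerate}
\end{lemma}
\begin{proof}
The first claim of (a) is \eqref{key}. If there is no pivot, $H_k$ is involutive and $Q_i=0$. Otherwise take $g\in H_k$ with $L_g\tau_i=1$. Comparing $V$ with $V+g$ shows that the class of $[X,g]$ is $Q_iX^i$. This gives the rest of (a), and (b) follows from Lemma~\ref{bryant}.

In (c), only the first column of $Q_i$ is nonzero. A minor that omits the first column is constant in $s$. In any other maximal minor, the coefficient of $s$ is the determinant formed by the first column of $Q_i$ and some of the other columns of $P_i$. One of these determinants is nonzero exactly when the first column of $Q_i$ and the other columns of $P_i$ span $\mathbb R^{\dim\eta^i}$. By (a), this is the stated equality.
\end{proof}

\begin{theorem}\label{main}
System \eqref{cs} is equivalent around $p$ to a form \eqref{T} with $r$ levels, each of type I, II or III, if and only if the following conditions hold near $p$.
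\begin{enumerate}[1)]
\item The distributions $B_0,D_1,\dots,B_{r-1},D_r$ of \eqref{seq} exist, and $D_{r-1}\ne D_r=TU$.
\item For $0\le k<r$, the distribution $B_k$ is involutive, is contained in $K_k$, and has corank $c_k\le2$ in $D_k$.
\item If $c_k=1$, then for generic $q$ there is $V\in f+D_k$ with
\[
 D_{k+1}(q)=D_k(q)+[V,B_k](q).
\]
If $c_k=2$, then $K_k(p)\ne B_k(p)$.
\end{enumerate}
In that case $H_k=D_k$, and level $r-k$ is of type I, II or III according as $c_k$ is $0$, $1$ or $2$.
\end{theorem}

\begin{remark}
No differential equation has to be solved to test these conditions. Where all the ranks involved are constant, there is nothing to extend. Elsewhere, extension is a question of smooth divisibility among minors. By the proof of Lemma~\ref{bryant}, the kernels of at most two independent forms $\lambda\circ\mathcal L_q$ give the only candidate for $B_k$. Condition 3) is a rank test on a matrix pencil when $c_k=1$. When $c_k=2$, it asks for a smooth solution, nonzero at $p$, of a homogeneous linear algebraic system in two unknowns. To construct the form, it suffices to straighten the involutive distributions obtained in the proof and to apply Lemma~\ref{ladder}.
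\end{remark}

\begin{proof}
\emph{(Necessity)} Take the ladder \eqref{HE}. We have $D_0=H_0$. Assume that $D_k=H_k$ with $k<r$, and apply Lemma~\ref{dict} to level $i=r-k$.

For type I, $H_k=E_k$ is involutive, so $B_k=E_k$ and $c_k=0$. Generic surjectivity of $P_i$ gives $D_{k+1}=H_{k+1}$.

For type II, part (b) gives $B_k=E_k$ and $c_k=1$. By part (a), at a generic point there is $V\in f+H_k$ with $H_k+[V,E_k]=H_{k+1}$. Also
\[
 [V,E_k]\subset H_k+[H_k,H_k]+[f,E_k]\subset H_{k+1}.
\]
Hence $D_{k+1}=H_{k+1}$, and 3) holds.

For type III, $Q_i$ has generic rank one, so $B_k=E_k'$ and $c_k=2$. Part (c) gives $D_{k+1}=H_{k+1}$.

In all three cases $B_k$ is spanned by coordinate fields, and \eqref{lad} gives $B_k\subset E_k\subset K_k$. For type III the first inclusion is strict at $p$. This proves 1)--3).

\emph{(Sufficiency)} We first construct involutive distributions $E_k$, of corank $\min(c_k,1)$ in $D_k$, with
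\begin{equation}\label{BEK}
 B_k\subset E_k\subset K_k .
\end{equation}
If $c_k\le1$, take $E_k=B_k$.

Let $c_k=2$. By Lemma~\ref{bryant}(b) and continuity, $[B_k,D_k]\subset D_k$. Choose coordinates $(y,t)$ centered at $p$ with $B_k=\Span\{\partial/\partial t\}$. Since also $B_k\subset K_k$, the translations in $t$ preserve $D_k$, $D_{k+1}$ and $f+D_{k+1}$. They therefore preserve the pointwise equations that define $K_k$. By 3), there is $X\in K_k$ with $X(p)\notin B_k(p)$. The field $\widetilde X(y,t)=X(y,0)$ lies in $K_k$ and commutes with $\partial/\partial t$. So we may take
\begin{equation}\label{choice}
 E_k=B_k+\Span\{\widetilde X\},\qquad\text{with}\quad E_k(p)=B_k(p)+\mathbb RX(p).
\end{equation}

For $1\le k<r$, the inclusion $E_{k-1}\subset K_{k-1}$ gives $E_{k-1}\subset\Ch(D_k)\subset B(D_k)$. By continuity $E_{k-1}\subset B_k$. Hence
\[
 B_0\subset E_0\subset B_1\subset\dots\subset B_{r-1}\subset E_{r-1}
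\]
is a chain of involutive distributions. The $D_k$ increase strictly, since \eqref{seq} is stationary from the first equality on. Together with \eqref{BEK}, this shows that $(D_k,E_k)$ is a ladder. By the Frobenius theorem there are coordinates in which the $E_k$ are as in \eqref{HE} and in which $B_k=E_k'$ whenever $c_k=2$. Lemma~\ref{ladder} yields a form \eqref{T} with $H_k=D_k$.

It remains to find the type of level $i=r-k$, for which we use Lemma~\ref{dict} again. If $c_k=0$, there is no pivot and generically $D_{k+1}=D_k+[f,E_k]$. So $P_i$ is generically surjective.

If $c_k=1$, then generically $B(D_k)=E_k\ne D_k$, which forces $\rank Q_i\ge2$. Condition 3) says that generically $M_i(s)$ is surjective for some $s$.

If $c_k=2$, then generically $B(D_k)=E_k'$. So generically $Q_i$ has rank one and only its first column is nonzero. By continuity, $\psi^i$ depends on $z^i$ only through $z^i_1$. The definition of $D_{k+1}$ and part (c) give the condition on the minors.
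\end{proof}

We now specialize to chained levels. If they all have the same pivot, the control fields are in multi-chained form, with chains of arbitrary lengths. Each component of the drift may then depend on the pivot and on all states at least as far from the inputs as the next state of its own chain.

\begin{corollary}\label{chained}
System \eqref{cs} is equivalent around $p$ to a form \eqref{T} with $r$ chained levels if and only if the conditions of Theorem~\ref{main} hold and $D_k=G_k$ near $p$ for $0\le k\le r$. The pivots can all be taken equal if and only if, in addition, $F_r(p)=T_pU$.
\end{corollary}
\begin{proof}
By Lemma~\ref{dict}(a), $H_k=G_k$ for all $k$ exactly when all the $Q_i$ are surjective near $p$. This is the case for chained levels. Conversely, the function $\psi^i$ of Lemma~\ref{ladder} is determined by the ladder, by $\bar z^{i-1}$ and by $\tau_i$. If $Q_i$ is surjective, we may use its components as the first coordinates of $z^i$. Doing so for $i=1,\dots,r$ in turn makes all levels chained.

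If all pivots equal $\tau$, take $g\in G_0$ with $L_g\tau=1$. Then $H_{k+1}=H_k+[g,E_k]$ for every $k$, so $F_k=H_k$.

Conversely, suppose $F_r(p)=T_pU$. It is enough to arrange that $G_0(p)\not\subset E_{r-1}(p)$. Indeed, some entry of $z^0$ then has a nonzero differential on $G_0(p)$, and Lemma~\ref{ladder} allows it as the pivot of every level. Suppose that $G_0(p)\subset E_{r-1}(p)$. Then $r\ge2$, and $E_0\subset\Ch(G_{r-1})$ has corank one in $G_0$. By \eqref{levi}, $[G_0,G_{r-1}](p)$ has dimension at most one modulo $G_{r-1}(p)$. Since
\[
 T_pU=F_r(p)\subset G_{r-1}(p)+[G_0,G_{r-1}](p),
\]
$G_{r-1}$ has corank one in $TU$. Hence $c_{r-1}=2$ and $B_{r-1}=\Ch(G_{r-1})$, and $G_0(p)+B_{r-1}(p)$ is a hyperplane of $G_{r-1}(p)$. As $K_{r-1}=G_{r-1}$, we can choose $X(p)$ in \eqref{choice} outside this hyperplane. The new $E_{r-1}(p)$ does not contain $G_0(p)$.
\end{proof}

For two inputs, consider the forms \eqref{T} with a pivot at every level and
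\begin{equation}\label{S}
 r=n-2,\quad \dim z^0=2,\quad \dim z^i=1,\quad Q_i\ne0\ \text{generically}\quad(1\le i\le r).
\end{equation}

\begin{corollary}\label{two}
Let $m=2$. System \eqref{cs} is equivalent around $p$ to a form \eqref{S} if and only if
\begin{enumerate}[1)]
\item generically, $\dim G_k=k+2$ for $0\le k\le n-2$ and $[f,\Ch(G_k)]\subset G_k$ for $1\le k\le n-3$;
\item $G_k$ and $\Ch(G_k)$ extend, for $1\le k\le n-3$.
\end{enumerate}
If $G_0$ is a Goursat distribution, then 2) is automatic and one may take $\psi^i=z^i$, whether or not $p$ is singular.
\end{corollary}
\begin{proof}
In a form \eqref{S}, Lemma~\ref{dict} shows that generically $G_k=H_k$ and $\Ch(G_k)=E_{k-1}$ for $1\le k\le n-3$, and that generically $G_{n-2}=TU$. With \eqref{lad}, this gives 1) and 2).

Conversely, $G_k$ has generic corank one in $G_{k+1}$, so generically $B(G_k)=\Ch(G_k)$. By induction, $D_k=\overline{G_k}$ and $B_k=\overline{\Ch(G_k)}$, with $B_0=0$. By Lemma~\ref{cartan} and continuity, $B_k$ is involutive and $c_k=2$. For $k\le n-4$ we have $B_k\subsetneq B_{k+1}\subset K_k$, by Lemmas~\ref{cartan} and~\ref{bryant}(a) and by 1). Also $K_{n-3}=D_{n-3}$. So Theorem~\ref{main} applies, and the blocks have the stated sizes because $\dim E_k=k+1$. The last claim follows from Lemma~\ref{cartan} and Corollary~\ref{chained}.
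\end{proof}

Theorem~\ref{old} is the case of Corollaries~\ref{chained} and~\ref{two} in which $G_0$ is Goursat and the pivots coincide. Condition 1) of Corollary~\ref{two} is the hypothesis of \cite[Corollary~1]{SPR}, which gives \eqref{ecf} on an open dense set.

\section{Flatness at Regular and Singular Points}\label{flatsec}

Let $\Sigma_i$ be the system with state $\bar z^i$ and input $\dot a^i$ that is formed by levels $1,\dots,i$ of \eqref{T}. Thus $\Sigma_0$ is trivial, and $\Sigma_r$ is the whole system.

\begin{theorem}\label{flat}
Suppose that \eqref{cs} has been put in the form \eqref{T}, and fix a jet over $(p,u)$. The following are equivalent:
\begin{enumerate}[1)]
\item $H_{k+1}(p)=H_k(p)+[f_u,E_k](p)$ for $0\le k<r$;
\item $M_i(\dot\tau_i)$ is surjective at $(p,u)$ for $1\le i\le r$;
\item there are sublists $\chi^i$ of $z^i$, with $\dim\chi^i=\dim z^i-\dim\eta^i$, such that $h=(z^0,\chi^1,\dots,\chi^r)$ is a flat output at this jet.
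\end{enumerate}
If the levels are of types I--III, these properties hold on an open dense set of pairs $(x,u)$.
\end{theorem}
\begin{proof}
Properties 1) and 2) are equivalent by Lemma~\ref{dict}(a).

Assume 2), and let $\chi^i$ be complementary to a nonzero maximal minor of $M_i(\dot\tau_i)$. By the implicit function theorem, level $i$ expresses the other entries of $z^i$ as smooth functions of $\bar z^{i-1}$, $\dot a^{i-1}$ and $\chi^i$. So the jets of $\Sigma_i$ correspond locally and diffeomorphically to the pairs formed by a jet of $\Sigma_{i-1}$ and an arbitrary jet of $\chi^i$. Induction on $i$ gives 3).

Assume 3), and suppose that $i$ is the least index for which the maximal minor complementary to $\chi^i$ vanishes. By the previous paragraph, $h'=(z^0,\chi^1,\dots,\chi^{i-1})$ is a flat output of $\Sigma_{i-1}$. Choose a row $\lambda\ne0$ such that $\lambda M_i(\dot\tau_i)\,dz^i\in\Span\{d\chi^i\}$. Taking the differential of level $i$ gives, at the given jet,
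\[
 \lambda\,(d\dot\eta^i-\psi^id\dot\tau_i)+\omega=\lambda M_i(\dot\tau_i)\,dz^i,\qquad \omega\in\Span\{d\bar z^{i-1}\}.
\]
The entries of $\dot\eta^i$ and $\dot\tau_i$ are the inputs of $\Sigma_{i-1}$. So the left side comes from a nonzero covector on the jets of $\Sigma_{i-1}$, and it is a nontrivial combination of the differentials of the derivatives of $h'$. The right side is a combination of the $d\chi^i$. This contradicts the independence of the $dh_j^{(l)}$, and 2) follows.

For the last claim, note that $\dot\tau_i$ is an input of $\Sigma_i$. For each of the three types, $M_i(\dot\tau_i)$ is therefore surjective on an open dense set of pairs $(\bar z^i,\dot a^i)$. On that set, the map $(\bar z^i,\dot a^i)\mapsto(\bar z^{i-1},\dot a^{i-1})$ is a submersion. Preimages of open dense sets under submersions are open and dense, and induction on $i$ ends the proof.
\end{proof}

\begin{corollary}\label{remove}
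Suppose that all levels of \eqref{T} are chained, and fix $(p,v)$. For all but finitely many $\varepsilon\in\mathbb R$, replacing each $\phi^i$ by $\phi^i+\varepsilon(\psi^i-\psi^i(p))$ gives a system with the same control fields that is $x$-flat at every jet over $(p,v)$. In particular, every germ of a Goursat distribution admits a compatible drift, vanishing at $p$, for which the system is $x$-flat at the equilibrium $(p,0)$.
\end{corollary}
\begin{proof}
The control fields depend only on the $\psi^i$, and the values of the $\dot\tau_i$ at $(p,v)$ do not change. The matrix $M_i(\dot\tau_i)$ becomes $M_i(\dot\tau_i+\varepsilon)$, whose first maximal minor is a monic polynomial in $\varepsilon$. Now use Theorem~\ref{flat}. For the last claim, apply Corollary~\ref{two} with $f=0$, which gives $\phi^i=0$.
\end{proof}

For the forms \eqref{S} we can deal with all flat outputs that depend only on the state. At regular points the next lemma is contained in \cite[Theorem~3]{LNR}. We give a direct proof.

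\begin{lemma}\label{outputs}
If $h(x)$ is a flat output of a form \eqref{S} at some jet over $q$, then $\ker dh\subset H_{n-3}$ near $q$.
\end{lemma}
\begin{proof}
We use induction on $n\ge3$. The jets at which $h$ is a flat output form an open set, and it suffices to prove the inclusion at a dense set of points of its projection. We may therefore pass freely to nonempty open subsets. In particular we may assume that all $Q_i$ are nonzero, so that $H_k=G_k$. Since $G_0$ is bracket generating, it does not annihilate $h_1$ on any open set. After a feedback we thus have $\dot x=f+w_1g_1+w_2g_2$ with $\dot h_1=w_1$.

Let $\nu$ be the least integer such that $h_2^{(\nu)}$ depends on $w_2$. It exists because $h$ is a flat output, and we may assume that $\partial h_2^{(\nu)}/\partial w_2\ne0$. For $l<\nu$, the function $h_2^{(l)}$ depends only on $x$ and on the jet of $w_1$. For $l\ge0$, the highest derivative of $w_2$ in $h_2^{(\nu+l)}$ is $w_2^{(l)}$, and its coefficient is nonzero. Hence the expansion of $dx$ in the basis $dh_j^{(l)}$ contains no $dh_2^{(l)}$ with $l\ge\nu$. It follows that $\nu=n-1$ and that, for a frozen jet of $w_1$, the functions
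\[
 h_1,\ h_2,\ \dot h_2,\ \dots,\ h_2^{(n-2)}
\]
are local coordinates on the state space. The field $g_2$ annihilates all of them except the last, because $L_{g_2}h_2^{(l)}$ is the coefficient of $w_2$ in $h_2^{(l+1)}$. For $n=3$ this gives $\ker dh=\Span\{g_2\}\subset H_0$.

Let $n\ge4$. The field $Y=[f+w_1g_1,g_2]$ is the bracket of $g_2$ with the total derivative $f+w_1g_1+\sum_l w_1^{(l+1)}\partial/\partial w_1^{(l)}$. It therefore annihilates the first $n-2$ of these coordinates. So do $g_2$ and $[g_2,Y]$, whence $g_2\wedge Y\wedge[g_2,Y]=0$ for all $w_1$ in an interval. The coefficient of $w_1^2$ gives
\[
 g_2\wedge[g_1,g_2]\wedge[g_2,[g_1,g_2]]=0 .
\]
As $G_1$ has the frame $g_1,g_2,[g_1,g_2]$, we get $g_2\in\Ch(G_1)=\Span\{\partial/\partial z^r\}$. Thus $h$ does not depend on $z^r$.

We may assume that $M_r(\dot\tau_r)\ne0$. The jets of $\Sigma_r$ and $\Sigma_{r-1}$ then correspond locally, so $h$ is a flat output of $\Sigma_{r-1}$. The induction hypothesis gives $\ker dh\subset\ker\theta^1=H_{n-3}$.
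\end{proof}

\begin{theorem}\label{sharp}
Let $m=2$ and assume conditions 1) and 2) of Corollary~\ref{two}. System \eqref{cs} is $x$-flat at a jet over $(p,u)$ if and only if
\begin{equation}\label{crit}
\begin{split}
 D_{k+1}(p)&=D_k(p)+[f_u,B_{k+1}](p),\qquad 0\le k\le n-4,\\
 T_pU&=D_{n-3}(p)+[f_u,D_{n-3}](p).
\end{split}
\end{equation}
\end{theorem}
\begin{proof}
In a form \eqref{S} we have $H_k=D_k$, and $E_k=B_{k+1}$ for $k\le n-4$.

\emph{(Necessity)} Let $h$ be a flat output at the jet. By Lemma~\ref{outputs}, $\ker dh$ is an involutive subdistribution of corank one in $D_{n-3}$. It contains $B_{n-3}$, by Lemma~\ref{bryant}(a) and continuity. Replacing $E_{n-3}$ by $\ker dh$ thus gives another ladder, and Lemma~\ref{ladder} provides a form \eqref{T} with $z^0=h$. Property 3) of Theorem~\ref{flat} holds for this form, with empty lists $\chi^i$. Property 1) of that theorem then implies \eqref{crit}.

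\emph{(Sufficiency)} Choose $X\in D_{n-3}=K_{n-3}$ with $[f_u,X](p)\notin D_{n-3}(p)$. The class of this bracket depends only on $X(p)$, and $[f_u,B_{n-3}]\subset D_{n-3}$. Hence $X(p)\notin B_{n-3}(p)$, and we may use $X$ in \eqref{choice}. The resulting form satisfies property 1) of Theorem~\ref{flat}.
\end{proof}

\begin{remark}
Let $G_0$ be Goursat, let $p$ be singular, and suppose that the drift is compatible and that \eqref{crit} holds. If $h(x)$ is a flat output there, then $dh$ vanishes on $G_0(p)$. Otherwise the form with $z^0=h$ would admit a common pivot, contrary to Corollary~\ref{chained}. On the other hand, no component of $h$ is annihilated by $G_0$ on an open set. So these systems are $x$-flat at $p$ although no component of any such flat output has a relative degree at $p$. This sets them apart from the general triangular form of \cite{GKS3,HGS1}, in which one component of the flat output heads a chain of integrators.
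\end{remark}

We end with an academic example and a mechanical one.

\begin{example}
On $\mathbb R^6$, write $\partial_j=\partial/\partial x_j$ and $Z=\partial_1+x_3\partial_2$, and take
\begin{gather*}
 f=(x_5+x_4x_6)Z+x_3\partial_2+x_6\partial_4,\\
 g_1=\partial_3+x_5^2Z,\qquad g_2=\partial_5,\qquad g_3=\partial_6 .
\end{gather*}
The only nonzero bracket of control fields is $[g_2,g_1]=2x_5Z$. So $\dim G_1$ is $4$ for $x_5\ne0$ and drops to $3$ for $x_5=0$. The three-input forms of \cite{LNR,HGS2} have $\dim G_1=3$ or $5$ identically, so they apply at no point.

Here $B_0=\Span\{\partial_6\}$ and $[\partial_6,f]=x_4Z+\partial_4$. Hence
\[
 D_1=\Span\{Z,\partial_3,\partial_4,\partial_5,\partial_6\},\qquad
 B_1=\Span\{\partial_4,\partial_5,\partial_6\},\qquad D_2=T\mathbb R^6 .
\]
We have $c_0=c_1=2$ and $K_1=D_1$. Since $[\partial_5,f]=Z$, both $\partial_5$ and $\partial_6$ lie in $K_0$. Thus Theorem~\ref{main} applies at every point. With $z^0=(x_1,x_2)$, $z^1=(x_3,x_4)$, $z^2=(x_5,x_6)$ and the pivots $x_1$ and $x_3$, the two levels are
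\[
 \dot x_2=x_3+x_3\dot x_1,\qquad
 \begin{pmatrix}\dot x_1\\ \dot x_4\end{pmatrix}
 =\begin{pmatrix}x_5+x_4x_6\\ x_6\end{pmatrix}
 +\begin{pmatrix}x_5^2\\ 0\end{pmatrix}\dot x_3 .
\]
By Theorem~\ref{flat} and its proof, $(x_1,x_2,x_4)$ is a flat output wherever $1+\dot x_1\ne0$ and $1+2x_5u_1\ne0$. This includes the equilibrium at the origin.
\end{example}

\begin{example}
Consider a vehicle towing $N$ trailers in a medium that moves with a smooth planar velocity field $W$. Body $i$, for $0\le i\le N$, is at $y_i\in\mathbb R^2$ and has heading $e_i=(\cos\vartheta_i,\sin\vartheta_i)$. The links impose $y_{i+1}=y_i+e_i$. No body slips sideways relative to the medium, so
\begin{equation}\label{slip}
 \dot y_i=W(y_i)+s_ie_i
\end{equation}
for some speed $s_i$. The state is $(y_0,\vartheta_0,\dots,\vartheta_N)$ and the controls are $s_N$ and $\dot\vartheta_N$. With $\delta_i=\vartheta_{i+1}-\vartheta_i$ and $W_i=W(y_{i+1})-W(y_i)$, we find
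\[
 s_i=s_{i+1}\cos\delta_i+W_i\cdot e_i,\qquad
 \dot\vartheta_i=s_{i+1}\sin\delta_i+W_i\cdot e_i^\perp .
\]

Let $f+H_k$ be defined by \eqref{slip} for $i\le N-k$. It is parametrized by $s_{N-k}$ and $\dot\vartheta_{N-k},\dots,\dot\vartheta_N$, and $H_k$ is annihilated by the forms $\omega_i=e_i^\perp\cdot dy_i$ with $i\le N-k$. Put $E_k=\Span\{\partial/\partial\vartheta_j:j\ge N-k\}$. If $V$ satisfies the $i$th equation \eqref{slip} and $j\ge i$, then
\[
 \omega_i([\partial/\partial\vartheta_j,V])
 =e_i^\perp\cdot\frac{\partial}{\partial\vartheta_j}\bigl(W(y_i)+s_ie_i\bigr)
 =\begin{cases}s_i,&j=i,\\ 0,&j>i.\end{cases}
\]
So $(H_k,E_k)$ is a ladder. Since $s_i$ is arbitrary on $f+H_{N-i}$, the system has a form \eqref{S} around every configuration, for every $W$. By Theorem~\ref{flat}, $y_0$ is a flat output exactly when all the $s_i$ are nonzero. By Theorem~\ref{sharp}, the system is not $x$-flat if $s_i=0$ for some $i\ge1$.

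Suppose that $\delta_i=\pm\pi/2$ for some $i\ge1$. This is a singular point, because $G_0(p)\subset E_{N-i}(p)\subset\Ch(G_N)(p)$. In a medium at rest, $s_i=0$ for all controls, and $x$-flatness fails. In a moving medium, $s_i=W_i\cdot e_i$ is the rate at which the flow stretches link $i$. For instance, let $W(y)=\kappa y$ with $\kappa>0$, and let $s_N>0$. Then $y_0$ is a flat output at every configuration with all $|\delta_i|\le\pi/2$, right angles included.
\end{example}

\section{Conclusion}

The sequence \eqref{seq} decides equivalence to the forms \eqref{T} with levels of types I--III, for any number of inputs and at singular points as well as regular ones. For the two-input forms \eqref{S}, it also determines exactly where the system is $x$-flat. Two questions remain open here. One is to treat levels with a pivot that are of neither type II nor type III. The other is to extend Theorem~\ref{sharp} to more inputs, where Theorem~\ref{flat} covers only flat outputs adapted to the blocks.

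\begin{thebibliography}{99}
\bibitem{Bry} R.L. Bryant, \emph{Some aspects of the local and global theory of Pfaffian systems}, Ph.D. thesis, University of North Carolina, 1979.
\bibitem{CN} S. \v Celikovsk\'y, H. Nijmeijer, Equivalence of nonlinear systems to triangular form: the singular case, Systems Control Lett. 27 (1996) 135--144.
\bibitem{FLMR} M. Fliess, J. L\'evine, P. Martin, P. Rouchon, A Lie--B\"acklund approach to equivalence and flatness of nonlinear systems, IEEE Trans. Automat. Control 44 (1999) 922--937.
\bibitem{GKS1} C. Gst\"ottner, B. Kolar, M. Sch\"oberl, On a flat triangular form based on the extended chained form, arXiv:2002.01203.
\bibitem{GKS2} C. Gst\"ottner, B. Kolar, M. Sch\"oberl, A structurally flat triangular form based on the extended chained form, arXiv:2007.09935.
\bibitem{GKS3} C. Gst\"ottner, B. Kolar, M. Sch\"oberl, A triangular normal form for x-flat control-affine two-input systems, arXiv:2403.15592.
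\bibitem{HGS1} G. Hartl, C. Gst\"ottner, M. Sch\"oberl, On triangular forms for x-flat control-affine systems with two inputs, arXiv:2505.15562.
\bibitem{HGS2} G. Hartl, C. Gst\"ottner, M. Sch\"oberl, A flat triangular structure based on a multi-chained form, arXiv:2510.26632.
\bibitem{JR} B. Jakubczyk, W. Respondek, On linearization of control systems, Bull. Acad. Polon. Sci. S\'er. Sci. Math. 28 (1980) 517--522.
\bibitem{KR} A. Kumpera, C. Ruiz, Sur l'\'equivalence locale des syst\`emes de Pfaff en drapeau, in: \emph{Monge--Amp\`ere Equations and Related Topics}, Ist. Naz. Alta Mat., Rome, 1982.
\bibitem{LNR} S. Li, F. Nicolau, W. Respondek, Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness, Internat. J. Control 89 (2016); arXiv:1411.6282.
\bibitem{LR} S. Li, W. Respondek, Flat outputs of two-input driftless control systems, ESAIM Control Optim. Calc. Var. 18 (2012) 774--798.
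\bibitem{MZ} R. Montgomery, M. Zhitomirskii, Geometric approach to Goursat flags, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 18 (2001) 459--493.
\bibitem{PR} W. Pasillas-L\'epine, W. Respondek, Contact systems and corank one involutive subdistributions, arXiv:math/0004124.
\bibitem{SPR} H.B. Silveira, P.S. Pereira da Silva, P. Rouchon, A flat triangular form for nonlinear systems with two inputs: necessary and sufficient conditions, arXiv:1312.3527.
\bibitem{Vas} P.J. Vassiliou, A constructive generalised Goursat normal form, arXiv:math/0404377.
\end{thebibliography}

\end{document}
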